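# Optimal Watermarks for Shuffled Gaussian Tables with Exponentially Many Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tabular watermark cannot attach its secret bits to row numbers, because rows can be reordered at no cost. The Tab-Drw scheme of Zhao et al. therefore recomputes the bits from the content of each row. We determine how much evidence any watermark must lose for this reason. The table has $N=e^{(r+o(1))p}$ independent standard Gaussian rows of length $p\to\infty$. Each row may be edited by mean square at most $D$, and the attacker adds Gaussian noise of variance $\sigma^2$ and shuffles the rows. For detectors whose power tends to one and whose false positive guarantee holds on every table, the best guarantee is $\exp\{-Np(C(r)+o(1))\}$, with $C(r)$ explicit. Shuffling costs nothing up to $r_0=\frac12\ln(1+D/(D+\sigma^2)^2)$, and $C$ vanishes at a second explicit threshold. The converse rests on a dimension-free decomposition theorem. A Gaussian-smoothed law of bounded power is close in normalized Wasserstein distance to a mixture of Lipschitz images of a Gaussian, and the information in the mixing variable is essentially at most the deficit in Stam's inequality.

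**Keywords:** Watermarking, Synthetic Tabular Data, Shuffling Channels, Entropy Power, Optimal Transport

**Mathematics Subject Classification (2020):** Primary 94A24; Secondary 62H15, 94A17, 49Q22.

## 1 Introduction

A post-editing watermark changes a synthetic table slightly, so that the holder of a secret key can recognize it later. Ideally every cell contributes evidence. A table with $N$ rows and $p$ columns would then give a Z-score of order $\sqrt{Np}$, or a false positive rate exponentially small in $Np$.

The rows of a table have no fixed order, so the detector must work out which part of the key belongs to each row. Zhao et al. (2025) address this in Tab-Drw by deriving a row's pseudorandom bits from the rank of a sum of its entries. Their Theorem 2 gives an expected Z-score of order $\sqrt{Np}$ under Gaussian noise. That calculation uses the bits chosen at embedding and does not account for errors in recomputing them. The authors also ask whether a provably optimal balance between detectability and distortion exists.

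We answer this question for standard Gaussian tables with exponentially many rows, optimizing over all embedders and detectors. The need to identify rows from noisy content turns out to impose a cost that no choice of ranks, hashes or codes can avoid.

### 1.1 Existing Work

With ordered rows, the problem is coding against interference known to the encoder (Gel'fand and Pinsker, 1980). Costa (1983) showed that the rate is $\frac12\ln(1+D/\sigma^2)$ per cell, as if the original table, the *host*, were absent.

Shuffling has been studied without a host. For exponentially many binary strings under symmetric noise, Shomorony and Heckel (2019) proved in a range of parameters that the capacity is the ordinary capacity minus the rate of an index. Liu and Raviv (2026) removed the restriction. The counterpart of that formula here is
$$\Big[\tfrac12\ln\big(1+(1+\sqrt D)^2/\sigma^2\big)-r\Big]_+ .\tag{1}$$
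It treats the marked row as a free input, although most of that row is fixed by the host. We know of no earlier matching converse that accounts for both the host and the shuffle in this regime.

| Work | Host | Loss of order analyzed | Conclusion |
|---|---|---|---|
| Costa (1983) | yes | no | exact rate |
| Zhao et al. (2025), Theorem 2 | yes | no | guarantee for one scheme |
| Liu and Raviv (2026) | no | yes | exact rate, binary strings |
| This paper | yes | yes | exact rate, Gaussian rows |

### 1.2 Our Contribution

1. **The optimal trade-off.** In the Gaussian model with a per-row budget, we find the best false positive exponent for all $r,D,\sigma>0$. The converse allows keys of any length and embedders that process the whole table jointly.

2. **Two thresholds.** Shuffling is free for $r\le r_0$ and destroys all evidence of order $Np$ for $r\ge r_1$. As $D\to0$ with $\sigma$ fixed, $r_1$ is of order $D$, while the threshold in (1) stays bounded away from zero.

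3. **A decomposition theorem.** We show that the deficit in Stam's inequality controls the complexity of a Gaussian-smoothed law of bounded power. This is the main new tool.

### 1.3 Organization of the Paper

Section 2 describes an optimal scheme. Section 3 states the results, and Section 4 discusses open questions. The appendices contain further credits, all proofs, and limitations.

## 2 Method

The scheme combines Costa's quantization with a green list in the style of Kirchenbauer et al. (2023). Its parameters are $\rho>0$, $a>0$, $b\in\mathbb R$ and a small $\varepsilon>0$. Put
$$F=\tfrac12\ln\Big(1+\frac{a^2}{b^2+\sigma^2}\Big),$$
and assume $F>\rho+\varepsilon$.

### 2.1 Watermark Embedding

**Step 1: Key generation.** Draw $M=\lceil e^{(F-\varepsilon)p}\rceil$ independent uniform codewords on the sphere of radius $\sqrt p$. Independently, color a uniformly random set of $M_g=\lceil e^{\rho p}\rceil$ indices green.

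**Step 2: Row modification.** For a row $s$, let $u$ be the nearest green codeword. Let $u^\perp$ be the component of $s$ orthogonal to $u$, rescaled to length $\sqrt p$. Replace $s$ by $au+bu^\perp$, unless this moves it by more than $\sqrt{Dp}$.

### 2.2 Watermark Detection

Map each suspect row to the nearest of all $M$ codewords. Accept if at least $(1-\varepsilon)N$ *distinct* green indices occur. Two rows with the same index give only one piece of evidence, so we will need $\rho>r$.

## 3 Analysis of Distortion and Robustness

**Assumption 1 (Gaussian table, noise and shuffling).** Fix $r,D,\sigma>0$, and let $p\to\infty$ with $(\ln N)/p\to r$. The host $\mathbf S$ has $N$ independent rows with law $\gamma=\mathcal N(0,I_p)$, and the key $K$ is independent of $\mathbf S$. A possibly randomized embedder maps $(\mathbf S,K)$ to a table $\mathbf X$ with $|X_i-S_i|^2\le Dp$ for every row. The attacker adds independent $\mathcal N(0,\sigma^2)$ noise to all cells and permutes the rows uniformly at random, producing $\mathbf Y$.

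**Definition 1 (Power and level).** A detector sees the key and an $N\times p$ table. Its *power* is the probability that it accepts $(K,\mathbf Y)$. It has *level* $\alpha$ if it accepts every fixed table with probability at most $\alpha$ over the key.

This notion of level corresponds to Lemma 3 of Zhao et al., where the null law comes from the secret bits and does not depend on the data.

### 3.1 The Optimal Trade-off

Define
$$C(r)=\max\Big[\tfrac12\ln\Big(1+\frac{a^2}{b^2+\sigma^2}\Big)-\rho\Big]_+,\tag{2}$$
where the maximum is over $\rho\ge r$ and real $a,b$ satisfying
$$\big(a-\sqrt{1-e^{-2\rho}}\big)^2+\big(b-e^{-\rho}\big)^2\le D.\tag{3}$$

**Theorem 1 (Optimal false positive exponent).** *Under Assumption 1:*

*(i) There are schemes with power tending to one and level at most $\exp\{-Np(C(r)-o(1))\}$.*

*(ii) For any schemes with power tending to one, the detector run with an independent copy of the key accepts $\mathbf Y$ with probability at least $\exp\{-Np(C(r)+o(1))\}$. The same lower bound therefore holds for the level.*

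Part (ii) thus applies even if the only false positives of concern are collisions between keys.

**Corollary 1 (Three regimes).** *Let*
$$r_0=\tfrac12\ln\Big(1+\frac{D}{(D+\sigma^2)^2}\Big),\qquad r_1=\tfrac12\ln(1+x_1^2),$$
$$x_1=\max_{\substack{q,v\ge0\\ (q-1)^2+v^2\le D}}\frac{v\big(q+\sqrt{q^2+v^2+\sigma^2}\big)}{v^2+\sigma^2}.$$
*Then $C(r)=\frac12\ln(1+D/\sigma^2)$ exactly when $r\le r_0$, and $C(r)=0$ exactly when $r\ge r_1$. As $D\to0$ with $\sigma$ fixed, $r_1\sim D(1+\sqrt{1+\sigma^2})^2/(2\sigma^4)$.*

**Corollary 2 (Z-scores and payloads).** *Under Assumption 1:*

*(i) Suppose a score satisfies $\mathbb P_K(Z>z)\le e^{-z^2/2}$ for every fixed table and all $z>0$. For each $\varepsilon>0$, the probability that $Z>\sqrt{2Np(C(r)+\varepsilon)}$ on $\mathbf Y$ does not tend to one.*

*(ii) Suppose the embedder also receives an independent uniform message, to be recovered from $(K,\mathbf Y)$ with vanishing error. The supremum of achievable rates is $C(r)$ nats per cell.*

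For $r\ge r_1$, no score calibrated in this way reaches order $\sqrt{Np}$ with probability tending to one.

**Remark 1 (Numerical illustration).** For $D=0.04$ the thresholds are as follows.

| $\sigma$ | $r_0$ | $r_1$ | threshold in (1) |
|---|---|---|---|
| 0.1 | 1.42 | 2.47 | 2.49 |
| 0.5 | 0.19 | 0.59 | 0.96 |
| 1.0 | 0.018 | 0.10 | 0.45 |

Zhao et al. illustrate their bound at these noise levels with $(N,p)=(1000,11)$, for which $(\ln N)/p=0.63$. This comparison indicates scale only, since our results are asymptotic in $p$.

### 3.2 A Decomposition of Smoothed Laws

For random vectors in $\mathbb R^p$, write $\|\xi\|^2=\mathbb E|\xi|^2/p$. Let $W(\xi,\xi')$ be the minimum of $\|\xi-\xi'\|$ over couplings. Let $h(\xi)$ and $J(\xi)$ be the differential entropy and the Fisher information, each divided by $p$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are not normalized. The *entropy power* and the *Stam deficit* are
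$$\mathcal P(\xi)=\frac{e^{2h(\xi)}}{2\pi e},\qquad \Delta(\xi)=\tfrac12\ln\big(\mathcal P(\xi)J(\xi)\big).$$
Stam's inequality says that $\Delta\ge0$. Throughout, $G$ denotes a fresh standard Gaussian vector in $\mathbb R^p$.

**Theorem 2 (Decomposition).** *For all $B,\sigma,\varepsilon>0$ there are $n$ and $L$, independent of $p$, with the following property. Let $\|X\|^2\le B$ and $Y=X+\sigma G$. There is an $L$-Lipschitz map $f:\mathbb R^p\times\mathbb R^{np}\to\mathbb R^p$ such that $Y'=f(X,\mathbf G)$, with $\mathbf G$ standard Gaussian and independent of $X$, satisfies*
$$W(Y',Y)\le\varepsilon,\qquad I(X;Y')/p\le\Delta(Y)+\varepsilon .$$

**Remark 2 (How this gives the converse).** Consider the law of one attacked row given the key. If its deficit is below $r$, Theorem 2 describes a fixed fraction of this law using fewer than $N$ nats. All rows share that description, so this fraction contributes no evidence of order $Np$. If the deficit is at least $r$, the entropy power grows at rate at least $e^{2r}$ as noise is added, which limits the evidence that survives.

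## 4 Discussion

In this model, the cost of shuffling is the single constraint $\rho\ge r$ in (2): the quantizer must have at least as many cells as the table has rows. Below $r_0$, Costa's quantizer already has enough cells. Above $r_0$, its cells must shrink and so tolerate less noise. Theorem 1 shows that soft hashes, ranks and coding across rows cannot improve the resulting exponent.

General covariances and discrete columns remain open, as do useful bounds at small $p$.

## References

- Ahlswede, R. and Cai, N. (2006). Watermarking identification codes with related topics on common randomness. In *General Theory of Information Transfer and Combinatorics*.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*.
- Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128.
- Carlier, G. (2023). Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.* 33.
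- Chen, B. and Wornell, G. (2001). Quantization index modulation. *IEEE Trans. Inf. Theory* 47.
- Costa, M. (1983). Writing on dirty paper. *IEEE Trans. Inf. Theory* 29.
- Costa, M. (1985). A new entropy power inequality. *IEEE Trans. Inf. Theory* 31.
- Cui, D. and Bi, X. (2026). Observation-level watermarking and detection for tabular data. arXiv:2607.10554.
- Eldan, R., Lehec, J. and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Gel'fand, S. and Pinsker, M. (1980). Coding for channel with random parameters. *Probl. Control Inf. Theory* 9.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Kirchenbauer, J. et al. (2023). A watermark for large language models. *ICML*.
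- Liu, J. and Raviv, N. (2026). The capacity of the noisy torn paper channel and the noisy shuffling channel. arXiv:2610.19300.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Shomorony, I. and Heckel, R. (2019). Capacity results for the noisy shuffling channel. arXiv:1902.10832.
- Steinberg, Y. and Merhav, N. (2001). Identification in the presence of side information with application to watermarking. *IEEE Trans. Inf. Theory* 47.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Tang, J. and Polyanskiy, Y. (2021). Capacity of noisy permutation channels. arXiv:2111.00559.
- Villani, C. (2009). *Optimal Transport: Old and New*.
- Xia, Y. et al. (2026). TableMark: a multi-bit watermark for synthetic tabular data. arXiv:2603.13722.
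- Zhao, Y., Li, X., Song, P. X. K., Long, Q. and Su, W. (2025). Robust spectral watermark for synthetic tabular data. arXiv:2511.21600.

## Appendix A. Related Work

**Watermarking.** Our embedder is a form of distortion-compensated quantization (Chen and Wornell, 2001). Drawing common randomness from the host is an idea from identification watermarking (Steinberg and Merhav, 2001; Ahlswede and Cai, 2006). Recent tabular schemes include those of Xia et al. (2026) and Cui and Bi (2026).

**Permutation channels.** Tang and Polyanskiy (2021) and Han and Niles-Weed (2024) bound capacity by covering the possible output laws. We follow that plan, with a cover that depends on the Stam deficit. Lemma 4 uses soft covering (Han and Verdú, 1993), and the reduction to one row uses the telescoping sum of Gel'fand and Pinsker.

**Decompositions of measures.** Austin (2018) decomposes measures on product spaces into concentrated pieces. Eldan, Lehec and Shenfeld (2020) relate a small log-Sobolev deficit to Gaussian mixtures. Theorem 2 allows any deficit and bounds the information with coefficient one, which the exact formula (2) requires. The proximal inequality in Lemma 2 appears in Carlier (2023).

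## Appendix B. Theoretical Analysis and Proofs

### B.1 Standard Facts

All random vectors below have finite second moments. Write $\xi_t=\xi+\sqrt t\,G$.

**(F1) De Bruijn's identity.** For $t>0$, $\frac{d}{dt}h(\xi_t)=\frac12J(\xi_t)$. Also $J(\xi_t)$ is nonincreasing, and $\|\xi_t\|^{-2}\le J(\xi_t)\le1/t$.

**(F2) Speed of the heat flow** (Ambrosio et al., 2008, Theorem 8.3.1). For $0<s<t$,
$$W(\xi_s,\xi_t)\le\tfrac12\int_s^t\sqrt{J(\xi_u)}\,du.$$

**(F3) HWI inequality** (Otto and Villani, 2000; Villani, 2009, Corollary 20.13). If $J(\xi)<\infty$, then
$$h(\xi')\le h(\xi)+\sqrt{J(\xi)}\,W(\xi,\xi').$$

**(F4) Entropy power.** The function $t\mapsto\mathcal P(\xi_t)$ is concave (Costa, 1985). By (F1), its derivative is $e^{2\Delta(\xi_t)}$. With $\mathcal P(\xi\mid U)=e^{2h(\xi\mid U)}/(2\pi e)$, the conditional entropy power inequality gives $\mathcal P(\xi_t\mid U)\ge\mathcal P(\xi\mid U)+t$.

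**(F5) Transport and relative entropy.** We have $W(\xi,G)^2\le2\,\mathrm{KL}(P_\xi\|\gamma)/p$ (Talagrand, 1996). Coupling and convexity give
$$W(\xi_t,\xi'_t)\le W(\xi,\xi'),\qquad \mathrm{KL}(P_{\xi_t}\|P_{\xi'_t})\le \frac{p\,W(\xi,\xi')^2}{2t}.$$

### B.2 Proof of Theorem 2

We repeatedly add noise and then undo its effect on the law by a Lipschitz map. The law stays almost fixed while the starting point is gradually forgotten.

**Lemma 1 (Entropy after smoothing).** *If $h(\xi')$ is finite and $s>0$, then $h(\xi_s)\ge h(\xi')-W(\xi,\xi')^2/(2s)$.*

*Proof.* Couple $\xi$ and $\xi'$ optimally, and let $w=W(\xi,\xi')$. Then $h(\xi_s\mid\xi')\ge\frac12\ln(2\pi es)$ and $h(\xi'\mid\xi_s)\le\frac12\ln(2\pi e(s+w^2))$. Hence
$$h(\xi_s)-h(\xi')=h(\xi_s\mid\xi')-h(\xi'\mid\xi_s)\ge-\tfrac12\ln(1+w^2/s)\ge-\frac{w^2}{2s}.\qquad\square$$

**Lemma 2 (Undoing noise).** *Let $a,t>0$ and $J(\xi_a)-J(\xi_{a+2t})\le\eta$. There is a $2$-Lipschitz map $T:\mathbb R^p\to\mathbb R^p$ with $W(T(\xi_{a+t}),\xi_a)\le3t\sqrt\eta$.*

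*Proof.* Put $j=J(\xi_a)$ and $w=W(\xi_a,\xi_{a+2t})$. By (F1) and (F3), $\sqrt j\,w\ge t(j-\eta)$, so $w^2\ge t^2(j-2\eta)$.

By (F2) and gluing, there are $V_0,V_1,V_2$ with the laws of $\xi_a,\xi_{a+t},\xi_{a+2t}$ such that $\|V_0-V_1\|$ and $\|V_1-V_2\|$ are at most $t\sqrt j/2$. The parallelogram law gives
$$\big(\|V_0-V_2\|^2-w^2\big)+\|V_0+V_2-2V_1\|^2\le2\eta t^2,\tag{4}$$
and both terms are nonnegative. By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a proper closed convex function $\varphi$ with
$$\tfrac1p\,\mathbb E\big[\varphi(V_0)+\varphi^*(V_2)-\langle V_0,V_2\rangle\big]=\tfrac12\big(\|V_0-V_2\|^2-w^2\big)\le\eta t^2 .$$

The proximal map $R=(\mathrm{Id}+\partial\varphi)^{-1}$ is defined everywhere and is $1$-Lipschitz. Put $V_0'=R(V_0+V_2)$ and $V_2'=V_0+V_2-V_0'$, so that $V_2'\in\partial\varphi(V_0')$. The subgradient inequalities for $\varphi$ at $V_0'$ and for $\varphi^*$ at $V_2'$ yield
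$$\varphi(V_0)+\varphi^*(V_2)-\langle V_0,V_2\rangle\ge-\langle V_0-V_0',V_2-V_2'\rangle=|V_0-V_0'|^2 .$$
Thus $\|V_0-V_0'\|\le t\sqrt\eta$. Set $T(y)=R(2y)$. By (4), $\|T(V_1)-V_0'\|\le t\sqrt{2\eta}$, and the triangle inequality finishes the proof. $\square$

*Proof of Theorem 2.* By (F1), $J(Y)$ lies between $(B+\sigma^2)^{-1}$ and $\sigma^{-2}$. We may therefore rescale so that $J(Y)=1$. This changes distances and Lipschitz constants by bounded factors, and it preserves $\Delta(Y)$ and mutual information. In particular $I(X;Y)/p\le A:=\frac12\ln(1+B/\sigma^2)$.

Assume $\varepsilon\le1$, and set
$$\Lambda=\frac{2(A+1)}{\varepsilon^2},\quad \eta=\Big(\frac{\varepsilon}{56\Lambda}\Big)^2,\quad k=\lceil9/\eta\rceil,\quad\tau=\eta^{k+1},\quad\theta=\frac{\varepsilon\tau}{4}.$$

**Step 1: An almost minimal state.** A *move* replaces $\xi$ by $T(\xi)+\sqrt t\,G$, where $T$ is $2$-Lipschitz and $0<t\le1$. A *state* is the result of finitely many moves starting from $Y$. Every state is Gaussian-smoothed, so (F1) and (F2) apply to it from time zero. Define
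$$\Psi(\xi)=(1+\varepsilon)W(\xi,Y)+h(Y)-h(\xi),\qquad\Phi(\xi)=I(X;\xi)/p+\Lambda\Psi(\xi).$$
By (F3),
$$h(\xi)\le h(Y)+W(\xi,Y),\qquad\Psi(\xi)\ge\varepsilon W(\xi,Y).\tag{5}$$
By (F1) and (F2),
$$\Psi(\xi_t)-\Psi(\xi)\le\tfrac12\int_0^t\Big((1+\varepsilon)\sqrt{J(\xi_u)}-J(\xi_u)\Big)du\le t/2.\tag{6}$$

Start at $Y$, where $\Phi\le A$. Whenever one or two moves can lower $\Phi$ by more than $\theta$, make them. Since $\Phi\ge0$, this stops after at most $2A/\theta$ moves. Call the final state $\xi$. It satisfies $\Psi(\xi)\le A/\Lambda\le\varepsilon^2/2$.

**Step 2: A scale on which $J$ is almost constant.** We claim that $J(\xi_\tau)\le(1+2\varepsilon)^2$. Otherwise the integrand in (6) is at most $-\varepsilon$ on $[0,\tau]$. Moves do not increase the information about $X$, so passing to $\xi_\tau$ would lower $\Phi$ by at least $\Lambda\varepsilon\tau/2>\theta$. This contradicts the stopping rule.

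In particular $J(\xi_\tau)\le9$. Hence $J(\xi_u)$ drops by at most $\eta$ on one of the intervals $[\eta^{i+1},\eta^i]$, $1\le i\le k$. Write this interval as $[a,a+2t]$. Then
$$\tau\le a\le t\sqrt\eta,\qquad a+2t\le\eta,\qquad J(\xi_a)\le1+8\varepsilon\le9 .$$

**Step 3: A competitor.** Take $T$ from Lemma 2, put $s=t\sqrt\eta$, and let $\zeta=T(\xi_{a+t})+\sqrt s\,G$. This state is two moves from $\xi$. By (F5), (F2) and Lemma 1,
$$W(\zeta,\xi_a)\le W(\zeta,\xi_{a+s})+W(\xi_{a+s},\xi_a)\le\tfrac92s,\qquad h(\zeta)\ge h(\xi_a)-\tfrac92s .$$
Together with (6), these give $\Psi(\zeta)\le\Psi(\xi)+14s$. The stopping rule gives $\Phi(\zeta)\ge\Phi(\xi)-\theta$. By data processing,
$$\frac{I(X;\xi_a)-I(X;\xi_{a+t})}p\le\frac{I(X;\xi)-I(X;\zeta)}p\le\theta+14\Lambda s\le\frac{\varepsilon t}2 .\tag{7}$$

**Step 4: Conclusion.** Let $Y'=\xi_{a+t}$ and $u=\mathcal P(\xi_a\mid X)$. By (F4), (F1) and (7),
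$$\frac{t}{2(u+t)}\le\tfrac12\ln\Big(1+\frac tu\Big)\le h(Y'\mid X)-h(\xi_a\mid X)\le\frac t2(1+9\varepsilon).$$
So $\mathcal P(Y'\mid X)\ge u+t\ge(1+9\varepsilon)^{-1}$.

By (6), $\Psi(Y')\le\varepsilon^2/2+\eta/2\le\varepsilon^2$. Then (5) gives $W(Y',Y)\le\varepsilon$ and $h(Y')\le h(Y)+\varepsilon$. Since $J(Y)=1$,
$$I(X;Y')/p=h(Y')-h(Y'\mid X)\le\Delta(Y)+6\varepsilon .$$
Finally, $Y'$ comes from $Y$ by at most $2A/\theta+1$ moves. It is therefore a Lipschitz function of $X$ and boundedly many Gaussian vectors, with bounds independent of $p$. Decreasing $\varepsilon$ and undoing the scaling proves the theorem. $\square$

### B.3 Proof of Theorem 1(ii)

In (2), substitute $x=\sqrt{e^{2\rho}-1}$ and $(a,b)=e^{-\rho}(qx+v,\ q-vx)$. For fixed $x$ this is an orthogonal change of variables. It gives
$$C(r)=\max_{\substack{x\ge x_0\\(q-1)^2+v^2\le D}}\Big[\tfrac12\ln\frac{q^2+v^2+\sigma^2}{g(x)}\Big]_+,\tag{8}$$
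where
$$x_0=\sqrt{e^{2r}-1},\qquad g(x)=(q-vx)^2+\sigma^2(1+x^2).$$
Only a locally bounded range of $x$ matters, so $C$ is continuous in $(r,D,\sigma)$.

**Lemma 3 (Large deficit).** *Let $\|S\|=1$, $\|X-S\|^2\le D$ and $Y=X+\sigma G$. Suppose that $\kappa=-\frac12\ln\mathcal P(S)$ is finite and that $\Delta(Y)\ge r$. Then*
$$\tfrac12\ln\frac{\|Y\|^2}{\mathcal P(Y)}\le C(r)+\kappa .$$

*Proof.* Note that $\kappa\ge0$. Let $q=\mathbb E\langle X,S\rangle/p$ and $v=\|X-qS\|$. Replacing $S$ by $-S$ if necessary, assume $q\ge0$. Then $(q-1)^2+v^2\le D$ and $\|Y\|^2=q^2+v^2+\sigma^2$.

Fix $0<s\le\sigma^2$. The best linear estimate of $S$ from $X_s=X+\sqrt s\,G$ has squared error $(v^2+s)/(q^2+v^2+s)$, which is an upper bound on $\mathcal P(S\mid X_s)$. Also $\mathcal P(X_s\mid S)\ge s$. The identity $h(X_s)=h(S)+h(X_s\mid S)-h(S\mid X_s)$ now gives
$$\mathcal P(X_s)\ge e^{-2\kappa}\Big(s+\frac{q^2s}{v^2+s}\Big).$$
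By (F4), $\mathcal P(Y)\ge\mathcal P(X_s)+(\sigma^2-s)e^{2r}$. Writing $x(s)=qv/(v^2+s)$, we obtain
$$
\begin{aligned}
e^{2\kappa}\mathcal P(Y)&\ge s+\frac{q^2s}{v^2+s}+(\sigma^2-s)e^{2r}\\
&=(q-vx(s))^2+s\big(1+x(s)^2\big)+(\sigma^2-s)(1+x_0^2).
\end{aligned}\tag{9}
$$
By (8), it suffices to make the right side equal $g(x)$ for some $x\ge x_0$. This is possible in three cases:

- If $x(\sigma^2)\ge x_0$, take $s=\sigma^2$.
- If $x(s)=x_0$ for some $s\in(0,\sigma^2)$, take that $s$.
- If $v=0$, let $s\downarrow0$, which gives $g(x_0)$.

In the remaining case, $v>0$ and $q\le vx_0$. Letting $s\downarrow0$ in (9) gives $e^{2\kappa}\mathcal P(Y)\ge\sigma^2e^{2r}$. Take $\rho=r$, $a=\sqrt{q^2+v^2}$ and $b=0$. The condition $q\le vx_0$ says that $a\sqrt{1-e^{-2r}}\ge q$. So the left side of (3) is at most $a^2+1-2q\le D$. By (2), $C(r)\ge\frac12\ln(\|Y\|^2/(\sigma^2e^{2r}))$, as required. $\square$

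For the next two lemmas, fix $B$ and $0<\varepsilon<\min\{r/4,\sigma^2/2,1/2\}$. Put $\sigma_-^2=\sigma^2-\varepsilon$ and $c=\varepsilon/(4r)$.

**Lemma 4 (Small deficit).** *For large $p$, there is a family $\mathcal Q$ of densities on $\mathbb R^p$, with $\ln|\mathcal Q|\le e^{(r-\varepsilon/2)p}$, that has the following property. Suppose $|X|^2\le Bp$ almost surely and $\Delta(X+\sigma_-G)\le r-4\varepsilon$. Then there are $Q\in\mathcal Q$ and an event $E$, on an extended probability space, such that $\mathbb P(E)\ge c$ and*
$$\mathrm{KL}\big(P_{X\mid E}*\mathcal N(0,\sigma^2I_p)\,\big\|\,Q\big)\le\varepsilon p .$$

*Proof.* Apply Theorem 2 with noise $\sigma_-$ and accuracy $\varepsilon_1=\varepsilon\sqrt c/3$. Let $\nu$ be the law of $Y'$ and $\nu_x$ the law of $f(x,\mathbf G)$. Then $I(X;Y')\le(r-3\varepsilon)p$.

**The family.** For $|x|^2\le Bp$, the norm $\|f(x,\mathbf G)\|$ is at most $\|Y'\|+2L\sqrt B$, which is bounded by a constant. The Jacobian of $f(x,\cdot)$ has rank at most $p$, so its squared Hilbert–Schmidt norm is at most $L^2p$. Truncating the Hermite expansion at degree $d=\lceil4L^2/\varepsilon_1^2\rceil$ therefore causes an error of at most $L/\sqrt d\le\varepsilon_1/2$ in $\|\cdot\|$.

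The truncations lie in a bounded ball of a space of dimension at most $p(np+1)^d$. An $\varepsilon_1/2$-net of that ball gives a fixed list of $\exp(p^{O(1)})$ laws, and each $\nu_x$ is within $W$-distance $\varepsilon_1$ of one of them. Let $m=\lceil e^{(r-\varepsilon)p}\rceil$. Define $\mathcal Q$ to consist of all equal-weight mixtures of $m$ listed laws, convolved with $\mathcal N(0,\varepsilon I_p)$. This family does not depend on $X$ and has the stated size.

**Soft covering.** Let $\imath(x,y)=\ln\frac{d\nu_x}{d\nu}(y)$. The negative part of $\imath(X,Y')$ has mean at most one. By Markov's inequality, $\imath(X,Y')\le(r-2\varepsilon)p$ with probability at least $\varepsilon/r=4c$ for large $p$. Put
$$\psi(x,y)=e^{\imath(x,y)}\mathbf 1\{\imath(x,y)\le(r-2\varepsilon)p\},\qquad\bar\psi(y)=\mathbb E\,\psi(X,y).$$
Then $\bar\psi\le1$ and $\int\bar\psi\,d\nu\ge4c$. For independent copies $x_1,\dots,x_m$ of $X$, a variance bound gives
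$$\mathbb E\int\Big|\frac1m\sum_l\psi(x_l,y)-\bar\psi(y)\Big|\,d\nu(y)\le e^{-\varepsilon p/2}.$$
For some choice of these points, $\hat\nu=\frac1m\sum_l\nu_{x_l}$ and $\nu$ can thus be coupled to agree with probability at least $3c$. Replace each $\nu_{x_l}$ by a nearby listed law, obtaining $\tilde\nu$ with $W(\hat\nu,\tilde\nu)\le\varepsilon_1$.

**The event.** Glue the couplings from $X+\sigma_-G$ to $\nu$, from $\nu$ to $\hat\nu$, and from $\hat\nu$ to a vector $\tilde Y\sim\tilde\nu$. Markov's inequality, applied to the first and last couplings, shows that
$$E=\big\{|X+\sigma_-G-\tilde Y|\le2\varepsilon_1\sqrt{p/c}\big\}$$
has probability at least $3c-2c=c$.

Conditioning on $E$ hardly affects the noise, because
$$\mathrm{KL}(P_{X,G\mid E}\|P_{X\mid E}\otimes\gamma)\le\mathrm{KL}(P_{X,G\mid E}\|P_X\otimes\gamma)\le\ln(1/c).$$
Talagrand's inequality, applied conditionally on $X$, therefore gives
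$$W\big(P_{X\mid E}*\mathcal N(0,\sigma_-^2I_p),\,P_{\tilde Y\mid E}\big)\le\frac{2\varepsilon_1}{\sqrt c}+\sigma\sqrt{\frac{2\ln(1/c)}p}\le\varepsilon .$$
Also $P_{\tilde Y\mid E}\le\tilde\nu/c$. Take $Q=\tilde\nu*\mathcal N(0,\varepsilon I_p)$. By (F5), the divergence in the lemma is at most $\varepsilon p/2+\ln(1/c)\le\varepsilon p$. $\square$

Let $C_\varepsilon$ be the value of (2) with $(r,D,\sigma)$ replaced by $(r-4\varepsilon,(\sqrt D+\varepsilon)^2,\sigma_-)$. Put $A_1=B/(2\sigma^2)$ and
$$\mathcal T=\{s:\ 1-\varepsilon\le|s|/\sqrt p\le1+\varepsilon\}.$$

**Lemma 5 (One row).** *For large $p$, there is a family $\mathcal Q^*$ of densities, with $\ln|\mathcal Q^*|\le N$, that has the following property. Suppose $|X|^2\le Bp$ and $|X-S|^2\le Dp$ almost surely, and let $Y=X+\sigma G$. Then*
$$\min_{Q\in\mathcal Q^*}\mathrm{KL}(P_Y\|Q)\le\mathrm{KL}(P_S\|\gamma)+p\big[C_\varepsilon+(A_1+2)\varepsilon+A_1\mathbb P(S\notin\mathcal T)\big].$$

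*Proof.* Add to $\mathcal Q$ the laws $\mathcal N(0,(\sigma^2+j/p)I_p)$ for integers $0\le j\le Bp$. Let $k=\lceil c^{-1}\ln(1/\varepsilon)\rceil$. Let $\mathcal Q^*$ consist of all averages of $k+2$ members, with repetition allowed. It has the stated size.

Assume $\mathrm{KL}(P_S\|\gamma)<\infty$. We split the law of $(S,X)$ into at most $k+2$ pieces. First remove the part where $S\notin\mathcal T$. Then, as long as the normalized remainder satisfies $\Delta(X+\sigma_-G)\le r-4\varepsilon$, remove the piece with weight function $\mathbb P(E\mid X)$ given by Lemma 4. Stop after at most $k$ such removals. Each piece is then passed through fresh Gaussian noise.

- Every piece has output divergence at most $A_1p$ from $\mathcal N(0,\sigma^2I_p)$, by (F5). We use this for the first piece. We also use it for the remainder if all $k$ removals occur, since its mass is then at most $(1-c)^k\le\varepsilon$.
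- Each piece from Lemma 4 has output divergence at most $\varepsilon p$ from a member of $\mathcal Q$.
- If the process stops early with a nonzero remainder, that remainder has deficit above $r-4\varepsilon$.

In the last case, work under the remainder and put $S'=S/\|S\|$. Then
$$\|X-S'\|\le\sqrt D+\varepsilon,\qquad-\tfrac p2\ln\mathcal P(S')\le\mathrm{KL}(P_S\|\gamma).$$
By Lemma 3, $X+\sigma_-G$ has divergence at most $pC_\varepsilon+\mathrm{KL}(P_S\|\gamma)$ from the centered isotropic Gaussian with the same second moment. Adding the remaining noise cannot increase this divergence. Rounding the variance to our grid costs $O(1)$.

Let $Q\in\mathcal Q^*$ be an average containing all the chosen densities $Q_j$, and let $\pi_j$ be the masses of the pieces. The lemma follows from
$$\mathrm{KL}(P_Y\|Q)\le\sum_j\pi_j\mathrm{KL}(P_{Y\mid j}\|Q_j)+\ln(k+2),$$
$$\sum_j\pi_j\mathrm{KL}(P_{S\mid j}\|\gamma)\le\mathrm{KL}(P_S\|\gamma)+\ln(k+2).\qquad\square$$

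*Proof of Theorem 1(ii).* For a large constant $B_0=B_0(r)$, all host rows satisfy $|S_i|^2\le B_0p$ with probability $1-o(1)$. Condition on this event. The power still tends to one, and the acceptance probability under an independent key at most doubles. The host rows are now independent with a truncated law $\gamma'$, where $\mathrm{KL}(\gamma'\|\gamma)=o(1)$, and they remain independent of $K$. Take $B=(\sqrt{B_0}+\sqrt D)^2$.

Apply the attacker's permutation to $\mathbf S$ and $\mathbf X$ as well. The triples $(S_i,X_i,Y_i)$ become exchangeable given $K$, and the law of $(\mathbf S,K)$ is unchanged. Write $H$ for differential entropy without normalization. Put
$$m=\lceil N/\sqrt p\rceil,\qquad n=N-m,\qquad U_i=(K,Y_1,\dots,Y_{i-1},S_{i+1},\dots,S_n)\quad(i\le n).$$
The entropies $H(Y_1,\dots,Y_i,S_{i+1},\dots,S_n\mid K)$ are finite. Their successive differences telescope to
$$\sum_{i\le n}\big[H(Y_i\mid U_i)-H(S_i\mid U_i)\big]=H(Y_{\le n}\mid K)-\sum_{i\le n}H(S_i).\tag{10}$$

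The noise in row $i$ is independent of $(U_i,S_i,X_i)$, so Lemma 5 applies conditionally on $U_i$. Let $Q_i\in\mathcal Q^*$ be the minimizer, which is a function of $U_i$, and put $\ell_i=-\mathbb E\ln Q_i(Y_i)$.

Each of the last $m$ rows has the same joint law with $U_i$ as row $i$. Comparing the law of these rows with the density $|\mathcal Q^*|^{-1}\sum_QQ^{\otimes m}$ gives $H(Y_{>n})\le N+m\ell_i$ for every $i$. Exchangeability and $n\ge m$ give $H(Y_{\le n})/n\le H(Y_{>n})/m$. Hence
$$H(Y_{\le n})\le N\sqrt p+\sum_{i\le n}\ell_i .$$
Combining this with (10),
$$I(K;Y_{\le n})\le N\sqrt p+\sum_{i\le n}\mathbb E\big[\mathrm{KL}(P_{Y_i\mid U_i}\|Q_i)-\mathrm{KL}(P_{S_i\mid U_i}\|\gamma)\big]+n\,\mathrm{KL}(\gamma'\|\gamma).$$
The last $m$ rows add at most $\frac{mp}2\ln(1+B/\sigma^2)=o(Np)$ to the information. Since $\mathbb P(S_i\notin\mathcal T)\to0$, Lemma 5 yields
$$\limsup \frac{I(K;\mathbf Y)}{Np}\le C_\varepsilon+(A_1+2)\varepsilon.$$
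Letting $\varepsilon\downarrow0$ gives
$$I(K;\mathbf Y)\le Np\,(C(r)+o(1)).\tag{11}$$
Let $1-\beta$ be the power and $\alpha'$ the acceptance probability under an independent key. Data processing gives $(1-\beta)\ln(1/\alpha')\le I(K;\mathbf Y)+\ln2$, which proves (ii). $\square$

### B.4 Proof of Theorem 1(i)

If $C(r)=0$, the detector may always accept. Otherwise choose $\rho>r$, $a>0$ and $b$ with strict inequality in (3) and with $F-\rho$ arbitrarily close to $C(r)$. Use the scheme of Section 2.

**Level.** A fixed table and the codewords determine at most $N$ distinct indices, and the coloring is independent of them. The acceptance probability is therefore at most
$$2^N(M_g/M)^{(1-\varepsilon)N}=\exp\big\{-Np\,[(1-\varepsilon)(F-\rho-\varepsilon)-o(1)]\big\}.$$

**Power.** For fixed $t\in(0,1)$, a uniform direction has cosine at least $t$ with a given vector with probability $(1-t^2)^{p/2}e^{o(p)}$. Fix a host row $s$, with nearest green codeword $u$. Their cosine tends in probability to $c_\rho=\sqrt{1-e^{-2\rho}}$. The squared length of the proposed edit, divided by $p$, then tends to the left side of (3). So the edit is made with probability tending to one.

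The cosine between $u$ and the attacked row tends to $a/\sqrt{a^2+b^2+\sigma^2}=\sqrt{1-e^{-2F}}$. Condition on $s$, the coloring, and $u$ with its index, where $\langle s,u\rangle\ge0$. Every other codeword then has density at most twice the uniform density and is independent of the noise. A union bound over the $M$ codewords shows that the detector recovers $u$ with probability tending to one.

Choose $t<c_\rho$ with $-\frac12\ln(1-t^2)>r$. With probability tending to one, $s$ has cosine at least $t$ with $u$ and no other host row does. Rows with this property have distinct codewords.

Each row thus has all the listed properties with probability $1-o(1)$. By Markov's inequality, at least $(1-\varepsilon)N$ rows have them with probability tending to one, and then the detector accepts. A diagonal choice of the parameters proves (i). $\square$

### B.5 Proofs of the Corollaries

*Proof of Corollary 1.* In (8) we may take $q,v\ge0$. The unique minimizer of $g$ is $x=qv/(v^2+\sigma^2)$, where the objective equals $\frac12\ln(1+v^2/\sigma^2)$. The value $\frac12\ln(1+D/\sigma^2)$ is therefore attained only at $v=\sqrt D$, $q=1$ and $x=\sqrt D/(D+\sigma^2)$. This point is allowed exactly when $r\le r_0$.

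The objective is positive exactly when $(v^2+\sigma^2)x^2-2qvx-v^2<0$. Some allowed point satisfies this exactly when $x_0<x_1$, that is, when $r<r_1$. As $D\to0$ we have $x_1\sim\sqrt D(1+\sqrt{1+\sigma^2})/\sigma^2$, which gives the last claim. $\square$

*Proof of Corollary 2.* For (i), apply Theorem 1(ii) to the test $Z>\sqrt{2Np(C(r)+\varepsilon)}$.

For (ii), give each message an independent key from Theorem 1(i), and decode to the message whose detector accepts. A union bound shows that every rate below $C(r)$ is achievable. Conversely, condition the host as in Section B.3, include the message in $K$, and apply Fano's inequality to (11). $\square$

## Appendix C. Potential Limitations

Theorem 1 assumes identity covariance, a budget on every row, and an attacker who uses independent Gaussian noise of known variance. Its converse assumes power tending to one. The constants in Theorem 2 are very large, so the proof gives no useful bound at the sizes of common benchmarks. When $C(r)=0$, the evidence is $o(Np)$, and detection may still be possible. The scheme of Section 2 controls squared error only and has not been tested on data.
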